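# Counting the Local Optima of Markov Decision Processes with Long-Run CVaR Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the long-run conditional value at risk (CVaR) of a Markov decision process (MDP) leads to a Bellman local optimality equation that can have several solutions. We ask how many it typically has. Take any ergodic transition kernel with $n$ state-action pairs. Let the costs be exchangeable, or let them be an arbitrary vector perturbed by log-concave noise. Let $R$ be the expected number of record lows when the costs are listed by decreasing nominal value. We prove that the expected number of stable local optima, averaged over the probability level of CVaR, is at most $R$. Two-state kernels reach $R-1$ in the limit. For i.i.d. continuous costs, the supremum over kernels is the harmonic number $H_n$, up to $O(n^{-1/2})$. The same analysis gives an algorithm that always finds a global optimum and solves on average $O(\sqrt R)$ standard MDPs per bit of the costs. This square root cannot be improved in general by methods that use an MDP solver as a black box. We also give bounds that do not depend on the number of states and treat the mean-CVaR criterion.

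## 1 Introduction

In a finite ergodic Markov decision process (MDP) with the average cost criterion, every solution of the Bellman equation is optimal (Puterman, 1994). Risk criteria often lose this property. An important case is conditional value at risk (CVaR). Rockafellar and Uryasev (2002) wrote CVaR as a minimum over a scalar threshold, and Bäuerle and Ott (2011) used their formula to control the CVaR of accumulated costs.

Xia and Glynn (2022) considered the CVaR of the one-step cost in steady state and gave two ways to minimize it. The first solves one standard MDP for each distinct cost value and finds a global optimum. The second is a policy iteration that stops at a solution of their *Bellman local optimality equation*. In their portfolio experiments, which have $6^{60}$ deterministic policies, random starts found only one or two local optima.

This raises a question that seems not to have been studied. **How many local optima should one expect, and can a complicated transition kernel create many of them?** If there are few, one would also hope to certify a global optimum without trying every cost value.

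Later work has treated the maximization problem (Xia, Yu and Glynn, 2023) and reinforcement learning (Wang et al., 2026). Khojaste et al. (2026) observe the nonconvexity in energy applications and propose an exact search over the cost values. Xia and Ma (2023) give global algorithms for the related mean-variance problem. For long-run CVaR minimization, we know of no earlier bound that is sublinear in the number of cost values, either on the number of local optima or on the number of standard MDPs needed for an exact solution.

In this paper, we let the kernel be arbitrary and the costs be random, and we average over the probability level $\alpha$. We make three contributions.

First, we identify the worst kernel up to an additive constant. No kernel produces more stable local optima, on average, than the list of costs has records. For i.i.d. continuous costs on $n$ state-action pairs, that number is about $\ln n$.

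Second, we show that both averages are needed. With fixed costs, or with a fixed $\alpha$, there can be $\Omega(n)$ stable local optima.

Third, we give an exact algorithm. For $L$-bit costs, it solves on average $O(L\sqrt{\log n})$ standard MDPs when the costs are exchangeable, and $O(L\sqrt n)$ when they are arbitrary. We also prove a square-root lower bound in terms of the number of cost values.

Several ideas come from elsewhere. The exchangeable case of our main inequality is a form of backwards analysis (Seidel, 1993). Perturbing an arbitrary instance is the approach of smoothed analysis (Spielman and Teng, 2004). The closest results of that kind count Pareto optima (Beier and Vöcking, 2004) and records of a noisy sequence (Damerow et al., 2012). Integrating a number of crossings over the level crossed is the classical device of the Banach indicatrix. Our algorithm is a best-first interval search in the tradition of Shubert (1972), with a bound designed for CVaR.

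Section 2 sets up the problem, and Section 3 gives the main results. Section 4 contains extensions, Section 5 gives numerical examples, and Section 6 concludes. Two constructions are deferred to the Appendix.

## 2 Problem Formulation

Consider a finite MDP with kernel $p(j|i,a)$, in which the action set may depend on the state. Number the state-action pairs $e=1,\dots,n$. Pair $e$ has cost $c(e)$, and $\mathbb C$ is the set of cost values. We assume that every deterministic stationary policy $d$ gives an irreducible aperiodic chain. Its steady distribution on pairs is $\pi^d$. For a distribution $x$ on pairs, $x(c\in I)$ denotes the weight of the pairs with cost in $I$.

Optimality always refers to stationary policies. Among these, deterministic ones suffice (Xia and Glynn, 2022, Theorem 1), so all policies below are deterministic.

Let $\alpha\in(0,1)$ and $\tau=1-\alpha$. Define
$$u^d(y)=\sum_e\pi^d(e)[c(e)-y]^+,\qquad u(y)=\min_d u^d(y),$$
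and let $D(y)$ be the set of minimizing policies. Computing $u(y)$ is a standard average cost MDP. Neither $u(y)$ nor $D(y)$ depends on $\alpha$.

We define the long-run CVaR by the Rockafellar–Uryasev formula
$$\tau\,\mathrm{CVaR}^d=\min_{y\in\mathbb R}\{\tau y+u^d(y)\}.\tag{1}$$
The function in braces is convex. Its one-sided derivatives show that $y$ is a minimizer exactly when
$$\pi^d(c<y)\le\alpha\le\pi^d(c\le y).\tag{2}$$
The value at risk $\mathrm{VaR}^d\in\mathbb C$ is the unique $y$ satisfying (2) with the first inequality strict. Writing $\psi(y)=\tau y+u(y)$, we obtain the bilevel problem
$$\psi^*_\tau:=\tau\min_d\mathrm{CVaR}^d=\min_{y\in\mathbb R}\psi(y)=\min_{y\in\mathbb C}\psi(y).\tag{3}$$

Given $d$, put $y=\mathrm{VaR}^d$. Let $g^d$ be the relative value function of $d$ for the cost $y+[c-y]^+/\tau$, and set
$$Q^d(i,a)=y+\frac{[c(i,a)-y]^+}{\tau}+\sum_jp(j|i,a)g^d(j).$$
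A policy is *greedy for $d$* if it minimizes $Q^d(i,\cdot)$ at every state $i$. The Bellman local optimality equation states that $d$ is greedy for itself. We call such a policy a *local optimum*.

Ties can produce local optima that are not real obstacles. In an MDP with one state, every action is a local optimum, although a cheapest action is always greedy as well. We therefore count the local optima that cannot be improved by breaking ties differently.

**Definition 1.** A local optimum $d$ is *stable* if no policy that is greedy for $d$ has a smaller CVaR. Let $N(\alpha)$ be the number of stable local optima, where those with the same VaR are counted once.

The kernel is fixed throughout, and expectations are taken over the costs.

**Assumption 1.** The cost vector follows one of two models.

* **(E)** The vector $(c(1),\dots,c(n))$ is exchangeable.
* **(P)** We have $c(e)=\bar c(e)+Z(e)$, where $\bar c$ is arbitrary and the $Z(e)$ are i.i.d. with a log-concave distribution function $F$. The pairs are numbered so that $\bar c(1)\ge\dots\ge\bar c(n)$.

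Model (E) includes i.i.d. costs and random permutations of any fixed list. Model (P) includes Gaussian, uniform, Laplace and exponential noise. It also includes $Z=0$, that is, arbitrary fixed costs.

We call $c(e)$ a *record* if $c(e)<c(e')$ for all $e'<e$, and we put
$$R=\mathbb E[\text{number of records}].$$
In model (E), $c(e)$ is a record with probability at most $1/e$. Hence $R\le H_n=\sum_{k\le n}1/k$, with equality when there are no ties. For fixed costs, $R=|\mathbb C|$.

## 3 Main Results

We first express local optimality through the sets $D(y)$.

**Lemma 1.** *A policy $d$ with $\mathrm{VaR}^d=y$ is a local optimum if and only if $d\in D(y)$. In that case $\tau\,\mathrm{CVaR}^d=\psi(y)$, and $d$ is stable if and only if every policy in $D(y)$ satisfies (2).*

*Proof.* The performance difference formula (Cao, 2007, Chapter 4) gives
$$\frac{u^{d'}(y)-u^d(y)}{\tau}=\sum_i\pi^{d'}(i)\big[Q^d(i,d'(i))-Q^d(i,d(i))\big],$$
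and all state probabilities $\pi^{d'}(i)$ are positive. If $d$ is not greedy for itself, a greedy $d'$ makes the sum negative, so $d\notin D(y)$. If it is, every bracket is nonnegative. Then $d\in D(y)$, and $D(y)$ is exactly the set of greedy policies.

In the latter case, each $d'\in D(y)$ satisfies
$$\tau\,\mathrm{CVaR}^{d'}\le\tau y+u^{d'}(y)=\psi(y)=\tau\,\mathrm{CVaR}^d.$$
Equality holds exactly when $d'$ satisfies (2). ∎

**Remark 1.** By Lemma 1, local optima with the same VaR have the same CVaR. Moreover, Definition 1 discards little for generic data. Suppose $d\ne d'$ and $\pi^d(e)>0$. Then $\pi^d(e)-\pi^{d'}(e)$ is a nonzero rational function of the kernel, so it is nonzero for almost every kernel. If the costs also have a joint density, then almost surely $u^d(y)\ne u^{d'}(y)$ whenever $y\in\mathbb C$ and $u^d(y)>0$. In that case every local optimum with $\mathrm{CVaR}^d>\mathrm{VaR}^d$ is stable and is counted separately.

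The next lemma is the main tool. It limits the weight that an optimal policy places on a prescribed band of costs, whatever the kernel. Fix an ordering of the policies. For a function $h$, let $x^h=\pi^d$, where $d$ is the first policy minimizing $\sum_e\pi^d(e)h(c(e))$.

**Lemma 2 (record inequality).** *Under Assumption 1, for every nonrandom nondecreasing function $h$ and interval $I=(a,b]$,*
$$\mathbb E\,x^h(c\in I)\le\mathbb P(\text{some record lies in }I).$$
*Hence, for disjoint intervals $I$ of this form and nondecreasing functions $h_I$,*
$$\sum_I\mathbb E\,x^{h_I}(c\in I)\le R.\tag{4}$$

*Proof.* Let $x$ and $x'$ be the values of $x^h$ for two cost vectors $c$ and $c'$. Adding their optimality inequalities gives
$$\sum_e\big(x(e)-x'(e)\big)\big(h(c(e))-h(c'(e))\big)\le0.\tag{5}$$
Also, $x=x'$ whenever $h\circ c=h\circ c'$.

Let $e^*$ be the first pair whose cost is at most $b$, if there is one. Its cost is a record. It therefore suffices to prove
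$$\mathbb E\,x(c\in I)\le\mathbb P\big(e^*\text{ exists and }c(e^*)>a\big).\tag{6}$$

*Model (E).* Condition on the sorted costs $y_1\le\dots\le y_n$. We may regard them as assigned to the pairs by a uniformly random bijection. Let $m_k$ be the expected weight that $x$ gives to the pair receiving $y_k$.

Fix $k<l$. Suppose $c$ assigns $y_k$ to $e$ and $y_l$ to $e'$, and let $c'$ exchange these two values. If $h(y_k)<h(y_l)$, then (5) gives
$$x(e)+x'(e')\ge x(e')+x'(e).$$
If $h(y_k)=h(y_l)$, then $x=x'$ and the two sides are equal. Averaging over assignments gives $m_k\ge m_l$. Thus
$$m_1\ge\dots\ge m_n,\qquad\sum_km_k=1.\tag{7}$$

Let $k_a$ and $k_b$ count the costs that are at most $a$ and at most $b$. If $k_b=0$, both sides of (6) vanish conditionally. Otherwise (7) gives
$$\sum_{k_a<k\le k_b}m_k\le\frac{k_b-k_a}{k_b}.$$
The rank assigned to $e^*$ is uniform on $\{1,\dots,k_b\}$, so the right side is the conditional probability in (6).

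*Model (P).* Fix all costs except $c(e)$. By (5) and the sentence after it, $x(e)$ is a nonincreasing function of $c(e)$. Ignore the pairs with $\mathbb P(c(e)\le b)=0$, and for the others put
$$q_e=\mathbb P\big(c(e)>a\mid c(e)\le b\big)=1-\frac{F(a-\bar c(e))}{F(b-\bar c(e))}.$$
A nonincreasing and a nondecreasing function of one random variable have nonpositive covariance. Applying this under the law of $c(e)$ given $c(e)\le b$, and then averaging over the other costs, yields
$$\mathbb E\big[x(e)\mathbf 1\{c(e)\in I\}\big]\le q_e\,\mathbb E\big[x(e)\mathbf 1\{c(e)\le b\}\big].\tag{8}$$

By log-concavity, $F(s-w)/F(s)$ is nondecreasing in $s$ for each $w>0$. Hence $q_e$ is nonincreasing in $e$. Summing (8), and using that $x$ has total weight one, gives
$$\mathbb E\,x(c\in I)\le\sum_eq_e\,\mathbb P(e^*=e).$$
By independence, $q_e=\mathbb P(c(e)>a\mid e^*=e)$. This proves (6). ∎

From now on, an interval of *depth* $j\ge0$ is one of the form $(k2^{-j},(k+1)2^{-j}]$ with $k\in\mathbb Z$.

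**Theorem 1.** *Under Assumption 1, every ergodic kernel satisfies*
$$\int_0^1\mathbb E\,N(\alpha)\,d\alpha\le R.$$

*Proof.* For $I=(a,b]$, take $h_I(z)=[z-b]^+$. Then $x^{h_I}$ is the steady distribution of a policy in $D(b)$.

Fix the cost vector. There are finitely many policies and each $u^d$ is continuous, so $D(b)\subseteq D(y)$ whenever $b$ is close enough to $y$. For all large $j$, the values $y\in\mathbb C$ therefore lie in different intervals $I$ of depth $j$, and the corresponding $x^{h_I}$ comes from a policy in $D(y)$.

If $y$ is counted in $N(\alpha)$, Lemma 1 gives
$$x^{h_I}(c<y)\le\alpha\le x^{h_I}(c\le y).$$
The levels $\alpha$ with this property form an interval of length at most $x^{h_I}(c\in I)$. Summing over $y$,
$$\int_0^1N(\alpha)\,d\alpha\le\liminf_{j\to\infty}\sum_{I\text{ of depth }j}x^{h_I}(c\in I).$$
Fatou's lemma and (4) complete the proof. ∎

Records are also the extremal case.

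**Theorem 2.** *Fix a cost law satisfying Assumption 1. The supremum of $\int_0^1\mathbb E\,N(\alpha)\,d\alpha$ over ergodic MDPs with $n\geq 2$ pairs lies in $[R-1,R]$, and two states suffice for the lower bound. For i.i.d. costs with a continuous distribution, the supremum is $H_n-O(n^{-1/2})$.*

*Proof.* Fix $1\le k<n$ and $0<\eta<1/n$. There is a hub state whose actions are the pairs $k+1,\dots,n$. There are also $k$ side states with one action each, which are the pairs $1,\dots,k$. Hub action $e$ moves to a uniformly chosen side state with probability $\theta_e=e\eta$, and otherwise stays at the hub. Each side state returns to the hub. This MDP is ergodic.

A policy is a hub action $e$, and
$$u^e(y)=\frac{[c(e)-y]^++\theta_e\,s(y)}{1+\theta_e},\qquad s(y)=\frac1k\sum_{l\le k}[c(l)-y]^+.$$
Call $e$ *good* if $c(e)$ is a record of $c(k+1),\dots,c(n)$ and $c(e)<\max_{l\le k}c(l)$.

Let $e$ be good and put $y=c(e)$, so that $s(y)>0$. For $e'>e$, we have $u^{e'}(y)>u^e(y)$ because $\theta/(1+\theta)$ is increasing. For hub actions $e'<e$, we have $u^{e'}(y)\to c(e')-y>0$ as $\eta\to0$, while $u^e(y)\to0$. Hence $D(y)=\{e\}$ for small $\eta$. Also $\mathrm{VaR}^e=y$ once $n\eta<\min(\alpha,1-\alpha)$. By Lemma 1, $y$ is then counted in $N(\alpha)$. Fatou's lemma gives
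$$\liminf_{\eta\to0}\int_0^1\mathbb E\,N(\alpha)\,d\alpha\ge\mathbb E[\text{number of good actions}].$$

For $k=1$, the good actions are exactly the records of the whole list other than $c(1)$. This gives $R-1$.

For i.i.d. continuous costs, only ranks matter for goodness, so we may take the costs uniform on $[0,1]$. The records among the hub actions then have intensity at most $\sum_{l\ge0}(1-y)^l=1/y$ at $y$. If $M$ is the largest side cost, the expected number of these records above $M$ is at most $\mathbb E[-\ln M]=1/k$. The expected number of good actions is thus at least $H_{n-k}-1/k$. Take $k=\lceil\sqrt n\rceil$. ∎

For fixed distinct costs, this construction gives at least $n-1$ stable local optima at nearly every level. Randomness of the costs is therefore needed for a logarithmic bound. The next theorem shows that averaging over $\alpha$ is needed too. Its proof is in the Appendix.

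**Theorem 3.** *Let $\alpha\in(0,1)$ and $n=3m+3$ with $m\ge1$. For every exchangeable cost law without ties, some ergodic MDP with $n$ pairs has $\mathbb E\,N(\alpha)\ge m/31$.*

**Remark 2.** Such levels are rare for any one kernel. By Theorem 1, the levels with $\mathbb E\,N(\alpha)\ge t$ have measure at most $R/t$. If $\alpha$ is drawn from a density bounded by $\rho$, all our averaged upper bounds hold after multiplication by $\rho$.

We now turn to computation. Having few local optima does not by itself provide a certificate of global optimality. For that we need a lower bound on $\psi$ over an interval, with an error that Lemma 2 controls. For $I=(a,b]$, now define
$$h_I(z)=(z-a)\mathbf 1\{z>b\},\qquad v(I)=\min_d\sum_e\pi^d(e)h_I(c(e)),\qquad \xi_I=x^{h_I}(c\in I).$$
The function $h_I$ is nondecreasing, and computing $v(I)$ is a standard MDP.

**Lemma 3.** *For every $y\in[a,b]$,*
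$$\psi(y)\ge\min\{\tau a+v(I),\ \psi(b)\}.$$
*Moreover, $v(I)\ge u(a)-(b-a)\xi_I$.*

*Proof.* For each $d$,
$$\tau y+u^d(y)\ge\tau y+\sum_{e:\,c(e)>b}\pi^d(e)(c(e)-y).$$
The right side is affine in $y$. It is at least $\tau a+v(I)$ at $y=a$, and at least $\psi(b)$ at $y=b$. This proves the first claim. For the second, average the inequality
$$[z-a]^+\le h_I(z)+(b-a)\mathbf 1\{z\in I\}$$
over $z=c(e)$ with weights $x^{h_I}(e)$. ∎

Give each interval $I$ that meets $\mathbb C$ a *bound*, as follows.

* If $I$ contains a single cost value $y$, its bound is $\psi(y)$ and is called *exact*.
* Otherwise its bound is $\min\{\tau a+v(I),\psi(b)\}$, and is called exact if it equals $\psi(b)$.

Each bound takes at most two standard MDPs to compute.

> **Algorithm 1.** Global minimization of long-run CVaR.
>
> 1. List the intervals of depth 0 that meet $\mathbb C$, and compute their bounds.
> 2. Select a listed interval with the smallest bound.
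> 3. If that bound is exact, say equal to $\psi(y)$, return the policy in $D(y)$ found while computing it.
> 4. Otherwise *split* the interval: replace it by those of its two halves that meet $\mathbb C$, compute their bounds, and go to step 2.

**Theorem 4.** *For every cost vector and every $\alpha$, Algorithm 1 stops and returns a globally optimal policy. Under Assumption 1, with $\alpha$ uniform on $(0,1)$ and independent of the costs, the expected number of splits at each depth is at most $3\sqrt R$.*

*If the costs also lie in $(0,1]$, the expected number of standard MDPs solved is at most*
$$6+12L\sqrt R$$
*in each of the following cases:*

*(a) all costs are multiples of $2^{-L}$;*

*(b) the costs are independent with densities at most $\kappa$, and $L=\lceil\log_2(\kappa n^2)\rceil$.*

*Proof.* Only intervals with two distinct cost values are split, so the algorithm stops. The listed intervals always cover $\mathbb C$. By (3) and Lemma 3, the smallest bound is therefore at most $\psi^*_\tau$. The returned policy $d$ satisfies $\tau\,\mathrm{CVaR}^d\le\psi(y)\le\psi^*_\tau$, so it is optimal.

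Next we count splits. Fix the cost vector and a depth $j$, and put $w=2^{-j}$. An interval $I=(a,a+w]$ can be split only if $\tau$ belongs to
$$T_I=\{\tau\in(0,1):\ \tau a+v(I)\le\psi^*_\tau\}.$$
Define
$$\bar u(y)=\sup_{0<\tau<1}\{\psi^*_\tau-\tau y\}.$$
This function is convex with slopes in $[-1,0]$, and $\bar u\le u$ by (3).

Let $\lambda$ be a positive integer and $W=\lambda w$. If $\tau\in T_I$, then $\tau a+v(I)\le\tau y+\bar u(y)$ for every $y$. Taking $y=a+W$ and $y=a-W$ gives
$$\frac{v(I)-\bar u(a+W)}{W}\le\tau\le\frac{\bar u(a-W)-v(I)}{W}.$$
Lemma 3 gives $v(I)\ge\bar u(a)-w\xi_I$. The measure of $T_I$ therefore satisfies
$$|T_I|\le\frac{\bar u(a-W)-2\bar u(a)+\bar u(a+W)}{W}+\frac{2\xi_I}{\lambda}.\tag{9}$$
The right side is nonnegative, so (9) also holds when $T_I$ is empty.

The endpoints $a\in w\mathbb Z$ form $\lambda$ arithmetic progressions with step $W$. Along each progression, the first term in (9) is the difference of successive chord slopes of $\bar u$. These differences telescope to at most 1. Summing (9) and applying (4), we get
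$$\mathbb E\sum_I|T_I|\le\lambda+\frac{2R}{\lambda}.$$
Choose $\lambda$ with $\lambda(\lambda-1)\le2R\le\lambda(\lambda+1)$. Then $|\lambda-2R/\lambda|\le1$. Since $R\ge1$, we have $(\lambda+2R/\lambda)^2\le8R+1\le9R$. This proves the bound on splits.

Finally, suppose the costs lie in $(0,1]$. Step 1 solves at most two MDPs, and each split solves at most four. In case (a), no split has depth $L$ or more. In case (b), two given costs share an interval of depth $j$ with probability at most $\kappa2^{-j}$. The expected number of splits at depths $L$ or more is then at most $\binom n2\kappa2^{1-L}\le1$. In both cases the total is at most $2+4(3L\sqrt R+1)$. ∎

For fixed costs, Theorem 4 replaces the $|\mathbb C|$ standard MDPs in (3) by $O(L\sqrt{|\mathbb C|})$, on average over $\alpha$. We now show that this square root is necessary.

A *black-box method* is a deterministic method that knows $\alpha$ and $\mathbb C$, and learns about the MDP only through calls to a solver. A call specifies any function $h$. It returns the minimal average of $h(c)$ and the steady distribution of $c$ under some minimizing policy. Algorithm 1 computes the optimal CVaR in this way. The proof of the following theorem is in the Appendix.

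**Theorem 5.** *For every power of two $m\ge2$, there is an ergodic MDP with $2m+1$ fixed cost values, each having $O(\log m)$ bits, with the following property. Every black-box method that always outputs the optimal CVaR makes at least $\sqrt{2m/3}-1$ calls on this MDP, for every $\alpha\in[4/9,5/9]$.*

## 4 Extensions

### 4.1 Bounds Independent of the Number of States

The extremal kernel of Theorem 2 lets a policy put almost all its weight on any one of many pairs. Most applications do not allow this. The relevant quantity is
$$\Gamma=\sum_e\max_d\pi^d(e)\in[1,n],$$
a steady-state version of the coverability coefficient of Xie et al. (2023). For example, with $S$ states, $A$ actions and all steady state probabilities at most $C/S$, we have $\Gamma\le CA$.

**Theorem 6.** *Theorems 1 and 4 remain true when $R$ is replaced by:*

*(a) $1+\ln\Gamma$, in model (E);*

*(b) $1+(t+1)(2t+1/\sigma)$ with $t=\sqrt{2\ln\Gamma}$, in model (P) with $\bar c(e)\in[0,1]$ and centered Gaussian noise of variance $\sigma^2$.*

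*Proof.* Both theorems use $R$ only through (4) and the fact that $R\ge1$. So it suffices to bound the left side of (4).

(a) In (7), we have $m_k\le1/k$. Also $m_k\le\Gamma/n$, because the pair receiving $y_k$ is uniformly distributed. Both bounds hold for every $h_I$, and each $y_k$ lies in at most one $I$. The sum is therefore at most
$$\sum_{k\le n}\min\Big(\frac1k,\frac\Gamma n\Big)\le\int_0^n\min\Big(\frac1s,\frac\Gamma n\Big)ds=1+\ln\Gamma.$$

(b) Pairs with $|Z(e)|>\sigma t$ contribute at most $\Gamma\exp(-t^2/2)=1$ in expectation. All other costs lie in $J=[-\sigma t,1+\sigma t]$.

Let $F_e$ be the distribution function of $c(e)$. For $|y-\bar c(e)|\le\sigma t$, we have $(\ln F_e)'(y)\le(t+1)/\sigma$. This follows from log-concavity and the normal tail estimate $\varphi(t)/\Phi(-t)\le t+1$.

Inequality (8) holds for any interval, whichever nondecreasing function defines $x$. Apply it to $x^{h_I}$ and to the part of $I$ within $\sigma t$ of $\bar c(e)$, with endpoints $a'\le b'$. The resulting factor is
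$$1-\frac{F_e(a')}{F_e(b')}\le\ln\frac{F_e(b')}{F_e(a')}\le\frac{t+1}{\sigma}|I\cap J|.$$
Summing first over $e$ and then over $I$ gives at most $(t+1)|J|/\sigma=(t+1)(2t+1/\sigma)$. ∎

### 4.2 Long-Run Mean-CVaR Optimization

Consider the objective $\mathrm{CVaR}^d+\beta\sum_e\pi^d(e)c(e)$ with $\beta\ge0$. Local optima and stability are defined as before, using this objective and adding $\beta c$ to the one-step cost in $Q^d$ and $g^d$.

**Theorem 7.** *Fix $\gamma\ge0$ and set $\beta=\gamma/(1-\alpha)$. Theorems 1, 4 and 6 hold for the mean-CVaR objective, once $\gamma c$ is added to the cost of every standard MDP in Algorithm 1.*

*Proof.* After multiplication by $\tau$, the objective has the form (1) with
$$u^d(y)=\sum_e\pi^d(e)\big([c(e)-y]^++\gamma c(e)\big).$$
The added term depends on neither $y$ nor $\alpha$. So (2) is unchanged, and $D(y)$ is still independent of $\alpha$. Replace each $h_I(z)$ by $h_I(z)+\gamma z$, which is nondecreasing. Lemmas 1–3 and the remaining proofs then apply without change. ∎

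## 5 Numerical Examples

Take the two-state MDP of Theorem 2 with $n=5$. The side state has cost 16. The four hub actions have costs $12,14,6,3$, and they give the side state steady probabilities $0.02,0.04,0.06,0.08$. The table lists $u^d(y)$, with the minimum of each column in bold, and the CVaR at $\alpha=1/2$.

| Cost of hub action | $y=3$ | $y=6$ | $y=12$ | $y=14$ | CVaR |
|---|---|---|---|---|---|
| 12 | 9.08 | 6.08 | **0.08** | **0.04** | 12.16 |
| 14 | 11.08 | 8.08 | 2.08 | 0.08 | 14.16 |
| 6 | 3.60 | **0.60** | 0.24 | 0.12 | 7.20 |
| 3 | **1.04** | 0.80 | 0.32 | 0.16 | 5.08 |

The VaR of each policy is its hub cost. By Lemma 1, the local optima are the actions with costs 12, 6 and 3. These are the records of $16,12,14,6,3$ after the first.

For a large instance, take $n=10^6$ pairs with i.i.d. uniform costs on $(0,1]$ and any ergodic kernel. On average over the costs and $\alpha$, there are fewer than 14.4 stable local optima. Theorem 4 applies with $L=40$, so Algorithm 1 solves fewer than 1,830 standard MDPs on average. Enumeration in (3) solves one million.

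Finally, consider an ergodic MDP shaped like the portfolio model of Xia and Glynn (2022), with an uncontrolled market state, six holdings and six actions. Here $\Gamma\le36$, however many market states there are. With exchangeable costs, Theorem 6 gives fewer than 4.6 stable local optima on average. The costs in their experiments are not exchangeable, so this figure is only a comparison of scale.

## 6 Discussion and Conclusion

On average over the probability level, no kernel gives the Bellman local optimality equation more stable solutions than the costs have records. The reason is that the inner MDP does not depend on $\alpha$, and its optimal policy never gives a pair more weight when that pair's cost rises. The same fact lets an exact search replace the enumeration of all cost values.

Three questions remain open. Our results do not bound the number of iterations of the policy iteration of Xia and Glynn. Theorems 4 and 5 differ by the factor $L$. For a mixture of $k$ CVaRs with exchangeable costs, it is natural to ask whether the average number of local optima is $O(\log^kn)$.

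## Appendix

**Proof of Theorem 3.** Choose $r\in(\alpha,1)$ with $r(1-1/m)<\alpha$, and let $T>1$. The MDP has a hub, decision states $s_1,\dots,s_m$, and holding states $o_0,o_1,\dots,o_m,o_\infty$.

* The hub has one action. With probability $1/T$ it moves to a uniformly chosen holding state. Otherwise it moves to a uniformly chosen decision state with probability $r$, and to $o_\infty$ with probability $1-r$.
* State $s_j$ has two actions. The action *own* leads to $o_j$, and the action *common* leads to $o_0$.
* Each holding state has one action. It returns to the hub with probability $1/T$ and otherwise stays.

There are $3m+3$ pairs, and every policy is ergodic. The mean return time to the hub does not depend on the policy. Hence $D(y)$ consists of the policies that minimize
$$[c(s_j,a)-y]^++T[c(o)-y]^+\tag{10}$$
at each $s_j$, where $o$ is the holding state to which action $a$ leads.

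Call $j\in\{1,\dots,m\}$ *good* if
$$\max\{c(o_0),c(s_j,\text{own})\}<c(o_j)<\min\{c(o_\infty),c(s_j,\text{common})\}.$$
By exchangeability, this has probability $4/5!=1/30$.

Fix the costs and a good $j$, and put $y=c(o_j)$. At $s_j$, expression (10) is zero for *own* and positive for *common*. At any $s_l$ with $c(o_l)>y$, *common* is strictly better once $T$ is large. At every other decision state, both actions lead to a holding state with cost below $y$.

As $T\to\infty$, it follows that, uniformly over $d\in D(y)$,
$$\pi^d(c<y)\to r(1-1/m)<\alpha,\qquad\pi^d(c\le y)\to r>\alpha.$$
By Lemma 1, $y$ is counted in $N(\alpha)$ for all large $T$. Fatou's lemma gives $\liminf_{T\to\infty}\mathbb E\,N(\alpha)\ge m/30$, so some finite $T$ proves the theorem. ∎

**Proof of Theorem 5.** For $k=1,\dots,m$, put $y_k=k/m$ and $z_k=2-y_k+y_k^2/2$. Let $\nu_k$ be the uniform law on $\{0,y_k,z_k\}$. Note that $y_k\le1$ and $z_k\ge3/2$.

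For $\alpha\in[4/9,5/9]$, put $s=3\tau-1$ and $y^*=1-s$. Both lie in $[1/3,2/3]$. Write $f(\nu)=3\tau\,\mathrm{CVaR}(\nu)$. Summing the top $\tau$ of the probability mass gives
$$f(\nu_k)=z_k+sy_k=f_0+\tfrac12(y_k-y^*)^2,\qquad f_0=2-\tfrac12(y^*)^2.$$
For $k\ne l$, the same calculation gives
$$f\Big(\frac{\nu_k+\nu_l}{2}\Big)=\frac{f(\nu_k)+f(\nu_l)}2+\frac{\min(s,1-s)}2|y_k-y_l|\ge f_0+\frac1{6m}.$$
Call $k$ *competitive* if $|y_k-y^*|\le(6m)^{-1/2}$. There are at least $\sqrt{2m/3}-1$ competitive indices, and each has $f(\nu_k)\le f_0+1/(12m)$.

We realize these laws in an MDP. It has a hub with cost 0 and one holding state for each of the $2m+1$ cost values. A hub action is labelled by a law $\nu$, and it draws a holding state from $(1-\eta)\nu+\eta\,\mathrm{Uniform}$. Each holding state returns to the hub with probability $\eta$ and otherwise stays.

Every policy is ergodic. Its steady cost law is $(1-\eta')\nu+\eta'\mu$, where $\eta'=2\eta/(1+\eta)$ and $\mu$ does not depend on the action. By (1), this perturbation changes $f$ by at most $6\eta'$. Take $\eta=1/(300m)$, so that $12\eta'<1/(12m)$.

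Let $M_0$ have the hub actions $(\nu_k+\nu_l)/2$ for $k\ne l$. Let $M_k$ have the additional action $\nu_k$. All these MDPs have the same set $\mathbb C$. For competitive $k$, the optimal CVaR of $M_k$ is strictly smaller than that of $M_0$.

Say that a call $h$ *detects* $k$ if the action $\nu_k$ has a smaller average of $h(c)$ than every action of $M_0$. A call detects at most one index. Indeed, if it detected both $k$ and $l$, the action $(\nu_k+\nu_l)/2$ of $M_0$ would have an average below the optimum of $M_0$.

Suppose a method stops on $M_0$ with some competitive $k$ undetected. Every answer it received is then also valid for $M_k$, so its output is wrong on one of the two MDPs. The method must therefore make at least one call for each competitive index. Finally, the map $c\mapsto(c+1)/4$ places all costs in $(0,1]$, with $O(\log m)$ bits each. ∎
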